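\documentclass[runningheads,a4paper,10pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Max-Sum Diversification, Non-monotone Submodular Functions and the Optimal Ratio in Semi-metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Non-monotone Max-Sum Diversification}
\institute{}
\maketitle

\begin{abstract}
A summary or a page of search results should be both good and diverse, and adding a redundant item can make it worse. We study the maximization of a non-negative, non-monotone submodular function plus the sum of pairwise distances, where the triangle inequality is relaxed by a factor $\alpha$. For monotone functions, Abbasi Zadeh and Ghadiri obtained the ratio $2\alpha$ under a cardinality constraint and $2\alpha^2$ under a matroid constraint, and they left the non-monotone case open. For fixed $\alpha$ and $\varepsilon$, we obtain the ratio $\max\{2\alpha,7/3\}+\varepsilon$ for any matroid and $\max\{2\alpha,8/3\}+\varepsilon$ when the size is prescribed exactly. Under standard assumptions, $2\alpha$ cannot be improved even for the distances alone. Thus, for every $\alpha\geq 7/6$, adding an arbitrary non-negative submodular function does not change the approximation threshold of the matroid problem.
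\end{abstract}

\section*{Introduction}

A system that returns a few items from a large collection has to balance their quality against their diversity. Common measures of quality penalize redundancy~\cite{lin}. For example, a news summary becomes worse when it receives a second sentence about the same fact. Such measures are submodular but not monotone. Borodin et al.~\cite{borodin} gave a $2$-approximation for a \emph{monotone} submodular function plus a sum of metric distances. Abbasi Zadeh and Ghadiri~\cite{source} extended this to \emph{$\alpha$-semi-metrics}. These are symmetric non-negative distances with $d(u,u)=0$ and $d(u,v)\leq\alpha(d(u,c)+d(c,v))$, where $\alpha\geq1$. For instance, the square of a metric has $\alpha=2$. They proved the ratio $2\alpha$ for a cardinality constraint and $2\alpha^2$ for a matroid, and ended with a question that can be put as follows:
\begin{quote}
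Do guarantees of this kind survive when the submodular function is not monotone?
\end{quote}

We show that they do. For every matroid we obtain the ratio $\max\{2\alpha,7/3\}+\varepsilon$, and for an exact cardinality constraint we obtain $\max\{2\alpha,8/3\}+\varepsilon$. The factor $2\alpha$ is hard to beat even without a quality function~\cite{borodin,gss}, so these ratios are optimal for $\alpha\geq7/6$ and $\alpha\geq4/3$, respectively. Some lower bound on $\alpha$ is necessary. Over a matroid, polynomially many value queries cannot guarantee more than $0.478$ of the maximum of a submodular function~\cite{ov} (see~\cite{fk} for a recent strengthening), which rules out the ratio $2\alpha$ for $\alpha\leq1.04$.

We know of no earlier guarantee for the matroid problem better than the one obtained by optimizing the two terms separately and keeping the better set. The two ratios then add up. The best published factor for the submodular term is $2\sqrt3-3$, due to Aggarwal and Du~\cite{ad}. This approach therefore gives about $4.15$ for metrics, where we obtain $7/3$. Even with optimal algorithms for both terms, the sum of the ratios would exceed $2\alpha+2$. In related work, Ghadiri, Santiago and Shepherd~\cite{gss} gave an $O(\alpha^{3/2})$-approximation for the distance term over a matroid. Santiago and Yoshida~\cite{sy} treated non-monotone weakly and proportionally submodular functions under a cardinality constraint.

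The difficulty is that the two terms ask for opposite things. Algorithms for non-monotone functions shrink their fractional solution, and shrinking reduces the sum of distances quadratically. Our main observation is that this loss and the factor $2\alpha$ can be charged to different pairs. By guessing $O(\log n)$ bits about the optimum, we find a fractional solution for which the factor $2\alpha$ is lost only on pairs of tiny coordinates, and these coordinates need almost no shrinking. We then shrink the large coordinates in a correlated way, which preserves $3/7$ of every pairwise product.

Several tools are borrowed. Bounding a submodular function by its value at a transformed point plus a linear term, and controlling that term by online learning, is the method of~\cite{pa,al,ad}. Our Lemma~\ref{lem:sub} is such a bound, proved by the hybrid argument of the double greedy algorithm~\cite{double}. For the submodular term alone it gives the constant $4/9$ of Aggarwal and Lu~\cite{al}, and we claim no novelty for that case. Correcting a fractional point until it passes a family of tests comes from weak regularity and dense optimization~\cite{akk,frieze,ttv}. Rescaling a metric so that it behaves like a dense instance appears in~\cite{vega}.

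\section*{Problem 1. Non-monotone Max-Sum Diversification}

We are given a set $U$ of $n$ elements, an $\alpha$-semi-metric $d$ on $U$, and a value oracle for a non-negative submodular function $f$. We look for a set $S\subseteq U$ that:
\begin{quote}
maximizes $\phi(S)=f(S)+\lambda\sum_{\{u,v\}\subseteq S}d(u,v)$\\
subject to $|S|=p$,
\end{quote}
where $p$ and $\lambda\geq0$ are part of the input. We absorb $\lambda$ into $d$ and write $\phi(S)=f(S)+d(S)$. The parameter $\alpha$ and the accuracy are fixed constants.

The notation, Algorithm~\ref{alg:search} and the lemmas of this section also apply to Problem~2, in which the feasible sets are the independent sets of a loopless matroid of rank $p$. In Problem~1 they are the bases of the uniform matroid. Let $P$ be the convex hull of the indicator vectors of the feasible sets, and let $\OPT$ be the optimal value. We write $o$ for the indicator vector of a set $O$, and we put $s^+=\max\{s,0\}$ and $f_u(S)=f(S+u)-f(S)$.

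Let $F(x)$ be the expected value of $f$ on a set that contains each $u$ independently with probability $x_u$. Put
\[
D(x)=\sum_{\{u,v\}}d(u,v)x_ux_v,\qquad \Phi=F+D,\qquad m=\max_{|S|\leq1}f(S).
\]
Since $f$ is subadditive, all its values lie in $[0,nm]$.

Fix an accuracy $0<\eta\leq1/(2\alpha)$. We assume $p\geq8\alpha/\eta$, and in Problem~1 also $p<n$, since otherwise the feasible sets can be enumerated. Choose any basis $B_0$ and define
\[
w_u=\frac1p\sum_{c\in B_0}d(u,c),\qquad
\Omega=\max_{x\in P}\ip wx,\qquad
\Lambda=\alpha p\Omega,\qquad
\omega_u=\frac{w_u}{\Omega}+\frac1p .
\]
We use the convention $0/0=0$, which is needed only when $d$ vanishes. Averaging the relaxed triangle inequality over $c\in B_0$ gives
\begin{equation}\label{eq:scale}
d(u,v)\leq\alpha(w_u+w_v)\leq\Lambda\omega_u\omega_v .
\end{equation}
Moreover, $1/p\leq\omega_u\leq2$, and $\ip\omega x\leq2$ for all $x\in P$.

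\paragraph{Tests.}
Given $x\in P$, let $L=\{u:x_u<\eta\}$ be the set of \emph{light} elements and let $H=U\setminus L$. Let $x_L$ agree with $x$ on $L$ and be zero on $H$. For $v\in H$, put $k(v,u)=d(v,u)$ if $u\in L$, and $k(v,u)=d(v,u)/2$ if $u\in H$. Define vectors $t^v$ for $v\in H$, and three more vectors $t',t'',t'''$, by
\begin{align*}
t^v_u&=\frac{k(v,u)}{\Lambda\omega_v},&
t'_u&=\frac{\mathbf 1[u\in H]}{2\Lambda}\sum_{c\in U}k(u,c)x_c,\\
t''_u&=\frac{\mathbf 1[u\in L]}{p},&
t'''_u&=\frac{\mathbf 1[u\in L]}{2\Lambda}\sum_{c\in L}d(u,c)x_c .
\end{align*}
A \emph{random test at $x$} is a vector $t$ that equals $t^v$ with probability $\omega_vx_v/5$, equals each of $t',t'',t'''$ with probability $1/5$, and is zero otherwise. This is well defined because $\ip\omega x\leq2$. By~\eqref{eq:scale}, we always have $0\leq t_u\leq\omega_u$.

\paragraph{Rules.}
For $C\geq1$, a \emph{$C$-rule} is a randomized polynomial-time procedure that takes $x\in P$ and returns a point $y\in P$ and a vector $G\in[-nm,nm]^U$ such that:
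\begin{itemize}
\item[(R1)] $f(O)\leq C\,\E F(y)+\ip{\E G}{o-x}$ for all $O\subseteq U$;
\item[(R2)] $C\,\E[y_uy_v]\geq x_ux_v$ for all distinct $u,v\in U$;
\item[(R3)] $\E[y_uy_v]\geq(1-\eta)^2x_ux_v$ for all distinct $u,v\in L$.
\end{itemize}

\paragraph{The algorithm.}
For $h\in\mathbb R^U$ let
\[
x(h)=\argmax_{x\in P}\ \bigl(\ip hx-R(x)\bigr),\qquad
R(x)=\sum_u\omega_u(x_u\ln x_u-x_u).
\]
The parameters are
\[
\beta=\frac{\eta^2}{200\alpha},\qquad
K=\Bigl\lceil\frac{2+2\ln n}{\beta^2}\Bigr\rceil,\qquad
q=\frac1{n^6+1},\qquad
W=\frac{5\Lambda}{\eta}+\frac mn .
\]
We assume $W>0$, since otherwise $\phi$ vanishes. Algorithm~\ref{alg:search} takes many small steps for $f$. At random times it draws a test and tries both applying it and ignoring it.

\begin{algorithm}
\caption{Ascent with branching}\label{alg:search}
\begin{algorithmic}[1]
\STATE \textit{Input:} $f$, $d$, $P$ and a $C$-rule
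\STATE \textit{Output:} the best set recorded during \textsc{Search}$(0,K)$
\STATE \textbf{procedure} \textsc{Search}$(h,j)$
\IF{$j>0$}
\WHILE{a fresh coin with heads probability $q$ shows tails}
\STATE draw $G$ from the rule at $x(h)$ and set $h=h+\beta G/(n^6W)$
\ENDWHILE
\STATE draw $y$ from the rule at $x(h)$, round it by Lemma~\ref{lem:round}, and record the set
\STATE draw a random test $t$ at $x(h)$
\STATE call \textsc{Search}$(h,j-1)$ and \textsc{Search}$(h+\beta t,j-1)$
\ENDIF
\end{algorithmic}
\end{algorithm}

There are fewer than $2^{K+1}=n^{O(\alpha^2/\eta^4)}$ calls, and each tosses at most $1/q$ coins in expectation. Computing $x(h)$ is a strongly concave maximization over $P$. The expected running time is therefore polynomial. We describe the computation in exact arithmetic. Inverse-polynomial accuracy for $x(h)$ suffices, because the rule and Lemma~\ref{lem:dist} are valid at every point of $P$, so an error only adds a negligible term to~\eqref{eq:smooth} below.

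\begin{lemma}\label{lem:round}
Given $y\in P$, one can draw in polynomial time a feasible set $S$ with $\E\phi(S)\geq\Phi(y)-\eta\OPT$. Furthermore, $W\leq41\alpha\OPT/\eta$.
\end{lemma}

\begin{proof}
Randomized swap rounding~\cite{cvz} produces a martingale that starts at $y$ and ends at the indicator vector of a feasible set $S$. Each step is a mean-zero move along a direction $e_u$ or $e_u-e_v$. The function $F$ is convex along these directions. By~\eqref{eq:scale}, so is $D(y)+\alpha\sum_uw_uy_u^2$. Since $\sum_{u\in S}w_u\leq\Omega$, we get
\[
\E\phi(S)\geq\Phi(y)-\alpha\Omega .
\]
Apply this to the midpoint of $B_0$ and a basis $B$ of $w$-weight $\Omega$. At that point, $D$ is at least $\frac14\sum_{u\in B}\sum_{c\in B_0}d(u,c)=p\Omega/4$. Hence $\OPT\geq p\Omega/4-\alpha\Omega\geq p\Omega/8$. It follows that $\alpha\Omega\leq\eta\OPT$ and $\Lambda\leq8\alpha\OPT$.

It remains to show $m\leq n\OPT$. This is clear in Problem~2. For Problem~1 we use Lemma~2.2 of~\cite{card}: if a random set $A$ contains each element with probability at most $\pi$, then
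\begin{equation}\label{eq:pad}
\E f(T\cup A)\geq(1-\pi)f(T)\quad\text{for every fixed }T.
\end{equation}
Extend a set $T$ with $|T|\leq1$ to a uniformly random set of size $p$. Then~\eqref{eq:pad} applies with $\pi=p/n\leq1-1/n$, so $\OPT\geq f(T)/n$.
\qed
\end{proof}

The next lemma says that, unless a test separates $O$ from $x$, the factor $2\alpha$ is needed only for light pairs.

\begin{lemma}\label{lem:dist}
Let $O$ be feasible, let $x\in P$, and let $t$ be a random test at $x$. Then
\[
d(O)\leq\bigl(D(x)-D(x_L)\bigr)+2\alpha D(x_L)+W\,\E\bigl[\ip t{o-x}^+\bigr].
\]
\end{lemma}

\begin{proof}
Put $\delta=o-x$. We first consider the pairs that meet $H$. Since $o_vo_u-x_vx_u=o_v\delta_u+\delta_vx_u$, and $o_v\leq x_v/\eta$ for $v\in H$, we have
\begin{align}
&\bigl(d(O)-d(O\cap L)\bigr)-\bigl(D(x)-D(x_L)\bigr)\nonumber\\
&\qquad=\sum_{v\in H}\sum_{u\in U}k(v,u)(o_v\delta_u+\delta_vx_u)\nonumber\\
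&\qquad\leq\frac\Lambda\eta\sum_{v\in H}\omega_vx_v\ip{t^v}\delta^++2\Lambda\ip{t'}\delta^+ .\label{eq:heavy}
\end{align}

For the light pairs, let $r=|O\cap L|$, $s=\sum_{c\in L}x_c$, and
\[
X=\sum_{u\in O\cap L}\sum_{c\in L}d(u,c)x_c=2D(x_L)+2\Lambda\ip{t'''}\delta .
\]
Multiply $d(u,v)\leq\alpha(d(u,c)+d(c,v))$ by $x_c$, and sum over $c\in L$ and $\{u,v\}\subseteq O\cap L$. This gives $s\,d(O\cap L)\leq\alpha rX$, a fractional form of Lemma~1 of~\cite{source}. By~\eqref{eq:scale}, we also have $d(O\cap L)\leq\alpha r\Omega=r\Lambda/p$. Thus
\[
r\,d(O\cap L)\leq\alpha rX+(r-s)^+\,r\Lambda/p .
\]
Since $(r-s)/p=\ip{t''}\delta$, dividing by $r$ yields
\begin{equation}\label{eq:light}
d(O\cap L)\leq2\alpha D(x_L)+2\alpha\Lambda\ip{t'''}\delta^++\Lambda\ip{t''}\delta^+ .
\end{equation}
This also holds when $r=0$. Now add~\eqref{eq:heavy} and~\eqref{eq:light}. Because $2\leq2\alpha\leq1/\eta$, the error terms sum to at most $(5\Lambda/\eta)\,\E[\ip t\delta^+]$.
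\qed
\end{proof}

Fix a feasible set $O$. For $x\in P$, with $G$ and $t$ drawn at $x$, define
\[
\operatorname{err}(x)=\ip{\E G}{o-x}+W\,\E\bigl[\ip t{o-x}^+\bigr].
\]
The \emph{guided branch} of the recursion is the one that adds $\beta t$ to $h$ exactly when $\ip t{o-x(h)}>0$. The algorithm explores this branch, although it cannot identify it.

\begin{lemma}\label{lem:search}
Let $x^1,\dots,x^K$ be the points at which the guided branch draws its tests. Then $\frac1K\sum_{j=1}^K\E\operatorname{err}(x^j)\leq\eta\OPT$.
\end{lemma}

\begin{proof}
We use the potential
\[
\Pi(h)=\max_{x\in P}\bigl(\ip h{x-o}-R(x)\bigr).
\]
Taking $x=o$ shows that $\Pi\geq0$. Since $s-s\ln s\leq s\ln n+1/n$ for $s\geq0$, we have $\Pi(0)\leq2\ln n+2$.

We first recall the usual estimate for entropic updates. Let $x=x(h)$, and let $g$ satisfy $|g_u|\leq\omega_u$ for all $u$. All coordinates of $x$ are positive, because $P$ contains a positive point and $s\ln s$ has slope $-\infty$ at zero. Optimality gives $\ip{h-\nabla R(x)}{x'-x}\leq0$ for all $x'\in P$. Therefore
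\begin{align}
\Pi(h+g)-\Pi(h)
&\leq-\ip go+\max_{x'\geq0}\sum_u\Bigl[g_ux'_u-\omega_u\Bigl(x'_u\ln\frac{x'_u}{x_u}-x'_u+x_u\Bigr)\Bigr]\nonumber\\
&=-\ip go+\sum_u\omega_ux_u\bigl(e^{g_u/\omega_u}-1\bigr)\nonumber\\
&\leq-\ip g{o-x}+\sum_ux_ug_u^2/\omega_u .\label{eq:smooth}
\end{align}

Consider one coin toss on the guided branch, made at the point $x$.
\begin{itemize}
\item With probability $n^6q$ it shows tails, and $g=\beta G/(n^6W)$. Since $|G_u|\leq nm\leq n^2W$, we have $|g_u|\leq\beta/n^4\leq\omega_u$. The last sum in~\eqref{eq:smooth} is at most $p^2\beta^2/n^8\leq\beta^2/n^6$.
\item With probability $q$ it shows heads. By~\eqref{eq:smooth} and $0\leq t\leq\omega$, the potential then changes by at most $-\beta\ip t{o-x}^++2\beta^2$.
\end{itemize}
Given the past, the expected change of $\Pi$ is thus at most
\[
-\frac{q\beta}{W}\operatorname{err}(x)+3q\beta^2 .
\]

Sum this over the tosses up to the $K$-th head. Optional stopping applies, because the increments are bounded and the expected number of tosses is $K/q$. Each coin is independent of the current point, so $q$ times the expected sum of $\operatorname{err}$ over all tosses equals $\sum_j\E\operatorname{err}(x^j)$. We obtain
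\[
\frac\beta W\sum_{j=1}^K\E\operatorname{err}(x^j)\leq\Pi(0)+3K\beta^2\leq4K\beta^2 .
\]
Finally, $4\beta W\leq\eta\OPT$ by Lemma~\ref{lem:round}.
\qed
\end{proof}

\begin{lemma}\label{lem:main}
If Algorithm~\ref{alg:search} uses a $C$-rule with $C\leq2\alpha$, then its output $S$ satisfies, for every feasible $O$,
\[
\E\phi(S)\geq\frac{f(O)}C+\frac{d(O)}{2\alpha}-4\eta\OPT .
\]
\end{lemma}

\begin{proof}
Let $x\in P$. Apply (R2) to the pairs that meet $H$, and (R3) to the light pairs. Since $C\leq2\alpha$, this gives
\[
\frac{D(x)-D(x_L)}{2\alpha}+D(x_L)\leq\frac{\E D(y)}{(1-\eta)^2}.
\]
Put $V=f(O)/C+d(O)/(2\alpha)$. Divide (R1) by $C$ and the inequality of Lemma~\ref{lem:dist} by $2\alpha$. The test term is non-negative, so its coefficient $1/(2\alpha)$ may be raised to $1/C$. Adding the two inequalities, we get
\[
V\leq\frac{\E\Phi(y)}{(1-\eta)^2}+\frac{\operatorname{err}(x)}C .
\]
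Average this over $x^1,\dots,x^K$ and take expectations. The output is at least as good as every recorded set, so Lemmas~\ref{lem:round} and~\ref{lem:search} give
\[
V\leq\frac{\E\phi(S)+\eta\OPT}{(1-\eta)^2}+\eta\OPT .
\]
The claim follows because $V\leq\OPT$.
\qed
\end{proof}

It remains to construct rules. When $U$ is ordered as $1,\dots,n$, let $z^{(u)}$ denote the vector $z$ with all coordinates after $u$ set to zero.

\begin{lemma}\label{lem:sub}
Let $x\in[0,1]^n$, and let $a_u,b_u\geq0$ satisfy $a_ub_u\geq x_u(1-x_u)$ and $b_1\leq\dots\leq b_n$. Put
\begin{equation}\label{eq:z}
z_u=\frac{x_u+b_u}{1+a_u+b_u}.
\end{equation}
With $O(n)$ value queries one can draw $G\in[-nm,nm]^U$ such that, for all $O\subseteq U$,
\[
f(O)\leq(1+b_n)F(z)+\sum_{u=1}^na_u\bigl(F(z^{(u)})-F(z^{(u-1)})\bigr)+\ip{\E G}{o-x}.
\]
\end{lemma}

\begin{proof}
Let $Z$ contain each $u$ independently with probability $z_u$. For $0\leq u\leq n$, with $[u]=\{1,\dots,u\}$, define
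\[
X_u=Z\cap[u],\qquad O_u=X_u\cup(O\setminus[u]),\qquad Y_u=X_u\cup(U\setminus[u]).
\]
Let $\ell_u=\E f_u(X_{u-1})$ and $r_u=\E f_u(Y_{u-1}-u)$, so that $\ell_u\geq r_u$. We take
\[
G_u=(1-z_u)f_u(X_{u-1})+z_uf_u(Y_{u-1}-u).
\]

We have $X_{u-1}\subseteq O_{u-1}-u\subseteq Y_{u-1}-u$, and these sets are independent of the event $u\in Z$. By submodularity, $\E[f(O_{u-1})-f(O_u)]$ is at most $(1-z_u)\ell_u$ if $u\in O$, and at most $-z_ur_u$ if $u\notin O$. Since $O_0=O$ and $O_n=Z$,
\begin{align*}
f(O)-F(z)&\leq\sum_u\bigl[o_u(1-z_u)\ell_u-(1-o_u)z_ur_u\bigr]\\
&=\ip{\E G}{o-x}+\sum_u\bigl[x_u(1-z_u)\ell_u-(1-x_u)z_ur_u\bigr].
\end{align*}
From~\eqref{eq:z} we get
\[
a_uz_u-x_u(1-z_u)=b_u(1-z_u)-(1-x_u)z_u=\frac{a_ub_u-x_u(1-x_u)}{1+a_u+b_u}\geq0 .
\]
As $\ell_u\geq r_u$, the $u$-th term of the last sum is at most $a_uz_u\ell_u-b_u(1-z_u)r_u$. Here
\[
z_u\ell_u=F(z^{(u)})-F(z^{(u-1)}),\qquad -(1-z_u)r_u=\E f(Y_u)-\E f(Y_{u-1}).
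\]
The $b_u$ are non-decreasing and $f\geq0$, so summation by parts gives
\[
\sum_ub_u\bigl(\E f(Y_u)-\E f(Y_{u-1})\bigr)\leq b_n\E f(Y_n)=b_nF(z).
\]
This proves the lemma.
\qed
\end{proof}

\begin{theorem}\label{thm:card}
For fixed $\alpha\geq1$ and $\varepsilon>0$, one can find in expected polynomial time a set $S$ of size $p$ such that, for every $O$ of size $p$,
\[
\E\phi(S)\geq\frac38f(O)+\frac{d(O)}{\max\{2\alpha,8/3\}}-\varepsilon\OPT .
\]
In particular, Problem~1 has a $(\max\{2\alpha,8/3\}+\varepsilon)$-approximation for every fixed $\varepsilon>0$.
\end{theorem}

\begin{proof}
The relaxed triangle inequality remains true when $\alpha$ is increased, so we may assume $2\alpha\geq8/3$. By Lemma~\ref{lem:main} with $\eta\leq\varepsilon/4$, it suffices to give an $\frac83$-rule.

Given $x\in P$, move all the pairs $(a_u,b_u)$ simultaneously along three line segments:
\[
\bigl(1,\min\{x_u,\tfrac23\}\bigr)\ \to\ \bigl(1,\tfrac23\bigr)\ \to\ \bigl(\tfrac23,1\bigr)\ \to\ \bigl(\min\{1-x_u,\tfrac23\},1\bigr).
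\]
Throughout the motion, $a_ub_u\geq x_u(1-x_u)$ and $\max_ua_u+\max_ub_u\leq5/3$. Since $a_u$ never increases and $b_u$ never decreases, the number $z_u$ of~\eqref{eq:z} never decreases.

At the start, $z_u=2x_u/(2+x_u)$ if $x_u\leq2/3$, and $z_u=(3x_u+2)/8$ otherwise. In both cases $\frac58x_u\leq z_u\leq x_u$. The substitution $(x_u,a_u,b_u)\mapsto(1-x_u,b_u,a_u)$ replaces $z_u$ by $1-z_u$, so at the end $z_u\geq x_u$. Since $\sum_ux_u=p$, at some moment $\sum_uz_u=p$. We locate this moment by bisection and return $y=z\in P$.

At that moment, at least one of $a$ and $b$ is a constant vector. We can therefore order $U$ so that both are non-decreasing, and take $G$ from Lemma~\ref{lem:sub}. Summation by parts bounds the sum in that lemma by $a_nF(z)$. As $1+a_n+b_n\leq8/3$, condition (R1) holds. Condition (R2) follows from $\frac83\cdot(\frac58)^2>1$. For light $u$ we have $z_u\geq2x_u/(2+x_u)\geq(1-\eta)x_u$, which gives (R3).
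\qed
\end{proof}

\section*{Problem 2. Non-monotone Max-Sum Diversification for Matroids}

Now let $\mathcal M=(U,\mathcal F)$ be a matroid of rank $p$, given by an independence oracle, with its loops deleted. We look for a set $S$ that:
\begin{quote}
maximizes $\phi(S)=f(S)+d(S)$\\
subject to $S\in\mathcal F$.
\end{quote}
Unlike in the monotone case, an optimal set need not be a basis. If a basis were required, no constant ratio would be possible even for $d=0$~\cite{vondrak}.

The polytope $P$ is now closed downwards, so a rule may discard elements. Algorithm~\ref{alg:rule} shrinks each coordinate only mildly. It then uses one random threshold to discard the elements with the largest coordinates together.

\begin{algorithm}
\caption{Threshold rule}\label{alg:rule}
\begin{algorithmic}[1]
\STATE \textit{Input:} $x\in P$, with $U$ ordered so that $x_1\leq\dots\leq x_n$
\STATE \textit{Output:} a point $y$ and a vector $G$
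\STATE for $x_u\leq1/2$, set $a_u=1-x_u^2$ and $b_u=x_u/(1+x_u)$
\STATE for $x_u>1/2$, set $a_u=3x_u(1-x_u)$ and $b_u=1/3$
\STATE compute $z$ and draw $G$ as in Lemma~\ref{lem:sub}
\STATE draw $\tau$ uniformly from $[0,7/3]$
\STATE set $y_u=z_u$ if $\tau\leq4/3+a_u$, and $y_u=0$ otherwise
\RETURN $y$ and $G$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:matroid}
For fixed $\alpha\geq1$ and $\varepsilon>0$, one can find in expected polynomial time a set $S\in\mathcal F$ such that, for every $O\in\mathcal F$,
\[
\E\phi(S)\geq\frac37f(O)+\frac{d(O)}{\max\{2\alpha,7/3\}}-\varepsilon\OPT .
\]
In particular, Problem~2 has a $(\max\{2\alpha,7/3\}+\varepsilon)$-approximation for every fixed $\varepsilon>0$.
\end{theorem}

The parameters of Algorithm~\ref{alg:rule} satisfy $a_ub_u=x_u(1-x_u)$. The $a_u$ are non-increasing and lie in $[0,1]$. The $b_u$ are non-decreasing and satisfy $x_u/3\leq b_u\leq1/3$. So Lemma~\ref{lem:sub} applies, and~\eqref{eq:z} becomes
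\[
z_u=\frac{x_u}{1+x_u-x_u^2}\quad\text{if }x_u\leq\tfrac12,\qquad
z_u=\frac1{4-3x_u}\quad\text{if }x_u>\tfrac12 .
\]
We have $1\leq1+s-s^2\leq5/4$ on $[0,\frac12]$ and $1\leq s(4-3s)\leq4/3$ on $[\frac12,1]$. Hence
\begin{equation}\label{eq:zx}
\tfrac34x_u\leq z_u\leq x_u .
\end{equation}
In particular, $y\in P$. We prove one lemma for each term of the objective.

\begin{lemma}\label{lem:r1}
Algorithm~\ref{alg:rule} satisfies (R1) with $C=7/3$.
\end{lemma}

\begin{proof}
The elements that survive the threshold form a prefix of the order, and this prefix contains $u$ with probability $\frac37(\frac43+a_u)$. Therefore
\begin{align*}
\tfrac73\,\E F(y)&=\tfrac73F(0)+\sum_u\bigl(\tfrac43+a_u\bigr)\bigl(F(z^{(u)})-F(z^{(u-1)})\bigr)\\
&=F(0)+\tfrac43F(z)+\sum_ua_u\bigl(F(z^{(u)})-F(z^{(u-1)})\bigr).
\end{align*}
Since $F\geq0$ and $1+b_n\leq4/3$, the claim follows from Lemma~\ref{lem:sub}.
\qed
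\end{proof}

\begin{lemma}\label{lem:r2}
Algorithm~\ref{alg:rule} satisfies (R2) and (R3) with $C=7/3$.
\end{lemma}

\begin{proof}
Let $v<u$. Whenever $u$ survives, so does $v$. Thus
\[
\tfrac73\,\E[y_uy_v]=\bigl(\tfrac43+a_u\bigr)z_uz_v .
\]
By~\eqref{eq:z},
\[
\bigl(\tfrac43+a_u\bigr)z_u\geq(1+a_u+b_u)z_u=x_u+b_u\geq\tfrac43x_u .
\]
Together with $z_v\geq\frac34x_v$ from~\eqref{eq:zx}, this proves (R2).

If $u$ and $v$ are light, then $u$ survives with probability at least $1-\eta^2$. Also, $z_u\geq x_u/(1+\eta)$ and $z_v\geq x_v/(1+\eta)$. Hence
\[
\E[y_uy_v]\geq\frac{1-\eta}{1+\eta}\,x_ux_v\geq(1-\eta)^2x_ux_v,
\]
which is (R3).
\qed
\end{proof}

Theorem~\ref{thm:matroid} now follows.

\begin{proof}
Increase $\alpha$ to $7/6$ if it is smaller, and take $\eta=\min\{\varepsilon/4,1/(2\alpha)\}$. By Lemmas~\ref{lem:r1} and~\ref{lem:r2}, Algorithm~\ref{alg:rule} is a $\frac73$-rule. Run Algorithm~\ref{alg:search} with this rule and apply Lemma~\ref{lem:main}.
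\qed
\end{proof}

Theorem~\ref{thm:matroid} includes the constraint $|S|\leq p$. By~\eqref{eq:pad}, padding its output with random elements to size $p$ keeps at least a $1-p/n$ fraction of the value in expectation. So the constant $7/3$ also applies to Problem~1 when $p=o(n)$.

We finish by matching the two theorems with the known lower bound. The construction below is that of~\cite{borodin,gss}, where the planted clique assumption is used.

\begin{corollary}
Assume the Exponential Time Hypothesis for randomized algorithms. Then the infimum of the ratios achievable in polynomial time is exactly $2\alpha$ for Problem~1 when $\alpha\geq4/3$, and for Problem~2 when $\alpha\geq7/6$.
\end{corollary}

\begin{proof}
The upper bounds are Theorems~\ref{thm:card} and~\ref{thm:matroid}. Under the hypothesis, Manurangsi's theorem~\cite{manurangsi} implies the following for every constant $\gamma>0$. No polynomial-time algorithm, given a graph and a number $p$, can distinguish the case in which there is a $p$-clique from the case in which every $p$ vertices span at most $\gamma\binom p2$ edges.

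Give the edges length $2\alpha$ and the non-edges length $1$. This is an $\alpha$-semi-metric. Take $f=0$ and the uniform matroid of rank $p$. The optimum is $2\alpha\binom p2$ in the first case and at most $(1+2\alpha\gamma)\binom p2$ in the second. For small $\gamma$, any fixed ratio below $2\alpha$ would distinguish the two cases.
\qed
\end{proof}

\section*{Conclusion}

We have answered the question of~\cite{source} about non-monotone functions. Over any matroid, the optimal ratio is $2\alpha$ for all $\alpha\geq7/6$, exactly as if there were no quality function. For an exact cardinality constraint the same holds for all $\alpha\geq4/3$. We have not determined the optimal ratio for smaller $\alpha$. For metrics and matroids it lies between $2.09$ and $7/3$. The exponent of our running time also depends on $\alpha$ and $\varepsilon$. Is the optimal ratio, for every $\alpha\geq1$, simply the larger of the optimal ratios for the two terms?

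\begin{thebibliography}{99}

\bibitem{source}
S.~Abbasi Zadeh and M.~Ghadiri.
Max-sum diversification, monotone submodular functions and semi-metric spaces.
arXiv:1511.02402, 2015.

\bibitem{ad}
V.~Aggarwal and D.~Du.
A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization.
arXiv:2610.21072, 2026.

\bibitem{al}
V.~Aggarwal and Y.~Lu.
Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization.
arXiv:2610.00545, 2026.

\bibitem{akk}
S.~Arora, D.~Karger, and M.~Karpinski.
Polynomial time approximation schemes for dense instances of NP-hard problems.
{\em J. Comput. Syst. Sci.}, 58(1), 1999.

\bibitem{borodin}
A.~Borodin, A.~Jain, H.~C. Lee, and Y.~Ye.
Max-sum diversification, monotone submodular functions, and dynamic updates.
{\em ACM Trans. Algorithms}, 13(3), 2017. arXiv:1203.6397.

\bibitem{card}
N.~Buchbinder, M.~Feldman, J.~Naor, and R.~Schwartz.
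Submodular maximization with cardinality constraints.
In {\em SODA}, 2014.

\bibitem{double}
N.~Buchbinder, M.~Feldman, J.~Naor, and R.~Schwartz.
A tight linear time (1/2)-approximation for unconstrained submodular maximization.
{\em SIAM J. Comput.}, 44(5), 2015.

\bibitem{cvz}
C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen.
Dependent randomized rounding via exchange properties of combinatorial structures.
In {\em FOCS}, 2010.

\bibitem{fk}
M.~Feldman and A.~Kuhnle.
Stronger hardness for submodular maximization subject to a matroid constraint.
arXiv:2610.07387, 2026.

\bibitem{vega}
W.~Fernandez de la Vega, R.~Kannan, M.~Karpinski, and S.~Vempala.
Tensor decomposition and approximation schemes for constraint satisfaction problems.
In {\em STOC}, 2005.

\bibitem{frieze}
A.~Frieze and R.~Kannan.
Quick approximation to matrices and applications.
{\em Combinatorica}, 19(2), 1999.

\bibitem{gss}
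M.~Ghadiri, R.~Santiago, and B.~Shepherd.
Beyond submodular maximization via one-sided smoothness.
In {\em SODA}, 2021. arXiv:1904.09216.

\bibitem{lin}
H.~Lin and J.~Bilmes.
Multi-document summarization via budgeted maximization of submodular functions.
In {\em NAACL-HLT}, 2010.

\bibitem{manurangsi}
P.~Manurangsi.
Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph.
In {\em STOC}, 2017. arXiv:1611.05991.

\bibitem{ov}
S.~Oveis Gharan and J.~Vondr\'ak.
Submodular maximization by simulated annealing.
In {\em SODA}, 2011.

\bibitem{pa}
M.~Pedramfar and V.~Aggarwal.
From linear to linearizable optimization: A novel framework with applications to stationary and non-stationary DR-submodular optimization.
In {\em NeurIPS}, 2024.

\bibitem{sy}
R.~Santiago and Y.~Yoshida.
Weakly submodular function maximization using local submodularity ratio.
arXiv:2004.14650, 2020.

\bibitem{ttv}
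L.~Trevisan, M.~Tulsiani, and S.~Vadhan.
Regularity, boosting, and efficiently simulating every high-entropy distribution.
In {\em CCC}, 2009.

\bibitem{vondrak}
J.~Vondr\'ak.
Symmetry and approximability of submodular maximization problems.
{\em SIAM J. Comput.}, 42(1), 2013.

\end{thebibliography}

\end{document}
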